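# Robust Jump Detection under Dependent Isotropic Noise: A Threshold at Two Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the jump curve of a two-dimensional regression function from $n$ observations at uniformly spread random design points. The jump height is bounded away from zero. Besides independent errors and outliers, the observations contain an isotropic random field with a bounded moment of order $p\ge2$. Its law is unknown and may change with $n$. Its dependence at fixed distances has to vanish as $n\to\infty$, but may do so arbitrarily slowly.

If the curve has known Hölder smoothness $\beta\ge2$, robust kernel differences over long thin windows attain the uniform rate $(\log n/n)^{\beta/(\beta+1+2/p)}$, and this exponent is optimal. If $1<\beta<2$ and $p<\infty$, no estimator has any rate of convergence uniformly over such fields, even if their range of dependence and their $p$-th moments tend to zero. Thus, for every finite $p$, the minimax exponent jumps at $\beta=2$ from $0$ to at least $1/2$.

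**Keywords:** edge detection, jump regression function, isotropic random field, minimax rate, robustness against dependence and outliers.

**AMS Subject classification:** 62 G 08, 62 G 20, 62 G 35, 62 H 35, 62 M 40

## 1 Introduction

A weather front, a geological fault and the outline of an object in an image can all be described as a curve along which a regression surface jumps. The basic model is

$$m(x)=\widetilde m(x)+C(x_1)\mathbb 1_A(x),\qquad A=\{x\in[0,1]^2:x_2>\phi(x_1)\},\tag{1}$$

with a continuous background $\widetilde m$, a jump height $C$ and a jump curve $\phi$.

Qiu (1997) located the curve by comparing two one-sided kernel estimators with rotated windows. Garlipp and Müller (2004) replaced these by M-kernel estimators and corrected the order of scaling and rotation. They proved uniform consistency for twice differentiable curves and independent errors. Their simulations indicate that the curve is still found when 30% of the observations are outliers.

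For independent errors the best possible accuracy is known. A curve of Hölder smoothness $\beta$ can be estimated from a random design at the uniform rate $(\log n/n)^{\beta/(\beta+1)}$ (Korostelev and Tsybakov, 1993). For tracking methods see Hall and Rau (2000), for confidence sets Bengs et al. (2019), and for piecewise smooth boundaries Kim and Ohn (2026).

Disturbances of spatial data are seldom independent. Anomalous regions in dependent noise have been studied by Kirch et al. (2023), Wang and Zheng (2025) and Bonnerjee et al. (2026). These authors work on a growing lattice and restrict the dependence so that local averages of the noise become small. But texture, clouds or scratches need not average out in a small window, and they can have sharp edges of their own. We ask how well $\phi$ can be found when little more is known about such noise than that it prefers no position and no direction.

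For isotropic noise with $p$ bounded moments, $2\le p<\infty$, whose dependence at fixed distances vanishes at an unspecified speed, we show that the minimax exponent for the uniform error is

$$0\quad\text{for }1<\beta<2,\qquad\qquad\frac{\beta}{\beta+1+2/p}\quad\text{for }\beta\ge2 .$$

For bounded noise and $\beta\ge2$, the rate for independent errors is attained. So two derivatives, as assumed by Garlipp and Müller, mark the boundary between a polynomial rate and no rate at all. We are not aware of an earlier result of this kind.

The upper bound drops their condition that the two bandwidths be of the same order. A window of length $\ell$ and width $\ell^\beta$ reacts only to a fraction $\ell^{\beta-1}$ of all directions, and $1/\ell$ windows cover the curve. For $\beta\ge2$ the expected number of windows spoiled by the noise is therefore bounded, even when all scales are counted together. A majority vote over the scales removes their effect.

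For $\beta<2$ the noise has room to offer every direction at every scale. We construct a field which cuts a random curve into pieces along a Cantor-like set and hides each piece among similar pieces of its own.

Several ingredients are borrowed. Thin windows with locally fitted edges go back to Korostelev and Tsybakov (1993) and Donoho (1999), and tracking to Hall and Rau (2000). The choice of scale follows Lepski (1990). Lemma 1 is a version of the known average decay of Fourier transforms of curves (see Brandolini et al., 2003). Lemma 4 is the usual second moment argument for Poisson processes.

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 discusses examples and limitations. All proofs are in the appendix.

## 2 Definitions and assumptions

Fix $L\ge4$, $\beta>1$ and $2\le p\le\infty$, and put $d=\lceil\beta\rceil-1$. The regression function has the form (1), where

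**(A1)** $\widetilde m$ and $C$ have Lipschitz constant $L$, $|\widetilde m|\le L$, and $1/L\le C\le L$;

**(A2)** $\phi$ belongs to the class $\Sigma(\beta,L)$ of functions $[0,1]\to[1/L,1-1/L]$ with $|\phi^{(r)}|\le L$ for $1\le r\le d$ and $|\phi^{(d)}(s)-\phi^{(d)}(t)|\le L|s-t|^{\beta-d}$.

We observe $(X_i,Z_i)$, $1\le i\le n$, with

$$Z_i=(1-V_i)\big(m(X_i)+\xi(X_i)+\epsilon_i\big)+V_iW_i .$$

Here $\xi$ is a measurable random field on $\mathbb R^2$, $\epsilon_i$ is a measurement error, and $V_i\in\{0,1\}$ indicates replacement by an outlier $W_i$. The design, the field and the sequence $(\epsilon_i,V_i,W_i)$ are independent of each other. We assume

**(B1)** the $X_i$ are independent, and the average of their laws is the uniform law on $[0,1]^2$;

**(B2)** the triples $(\epsilon_i,V_i,W_i)$ are i.i.d. with $P(V_1=0,\ |\epsilon_1|\le L)\ge1/L$.

Condition (B1) covers i.i.d. uniform points, and also one uniform point in each cell of a regular grid. Condition (B2) requires neither symmetry nor moments. For large $L$ it admits any fixed proportion of outliers below one.

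The conditions on the field are

**(C1)** the law of $(\xi(x),\xi(x'))$ depends only on $\|x-x'\|$;

**(C2)** $\|\xi(0)\|_p\le L$, where $\|\cdot\|_p$ is the norm of $L^p(P)$;

**(C3)** $|\operatorname{Cov}(f(\xi(0)),f(\xi(x)))|\le\eta$ whenever $\|x\|\ge\eta$ and $f$ has Lipschitz constant $1$.

The number $\eta>0$ is unknown, and it is not linked to $n$. The dependence at distances below $\eta$ is unrestricted.

We now define the estimator for $\beta\ge2$. It uses constants $j_0,a,b,c_0$, which depend only on $\beta$ and $L$ and are fixed in the appendix.

Let $\mathcal I_j$ be the partition of $[0,1]$ into intervals of length $\ell_j=2^{-j}$, and put $h_j=4L\ell_j^\beta$. For $I\in\mathcal I_j$, let $t_I$ be its left end and $\|\cdot\|_I$ the supremum norm on $I$. Let $\mathcal P_I$ be the set of polynomials

$$q(t)=\frac{h_j}{2(d+1)}\sum_{r=0}^dk_r\Big(\frac{t-t_I}{\ell_j}\Big)^r,\qquad k_r\in\mathbb Z,$$

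which satisfy $h_j\le q\le1-h_j$ and $|q'|,|q''|\le L_1:=(3+d^2)L$ on $I$. For an interval $I'\subset I$ define the difference kernel

$$w_{I',q}(x)=\frac{\mathbb 1_{I'}(x_1)}{\ell_jh_j}K\Big(\frac{x_2-q(x_1)}{h_j}\Big),\qquad K=2\cdot\mathbb 1_{[1/2,1]}-2\cdot\mathbb 1_{[-1,-1/2]} .$$

For $\beta=2$ the polynomials are straight lines, and the slope plays the role of the rotation angle.

Let $J$ be the largest integer with $n\ell_J^{\beta+1+2/p}\ge c_0\log n$. With $T=4L\ell_J^{-1/p}$ and the bounded score function $\psi(z)=T\arctan(z/T)$, put

$$M(I,q)=\frac1n\sum_{i=1}^nw_{I,q}(X_i)\psi(Z_i).$$

For $I\in\mathcal I_j$ and a polynomial $g$, let $S(I,g)$ maximize $M(I,q)$ over all $q\in\mathcal P_I$ with $\|q-g\|_I\le bh_j$. Ties are broken in a fixed way, and $S(I,g)=g$ if there is no such $q$. We call $g$ the guess.

If $J<j_0$, set $\phi_n=1/2$. Otherwise proceed as follows.

1. *Descent.* For each $s\in\mathcal I_J$, apply $S$ successively to the intervals of levels $j_0,\dots,J$ which contain $s$. The first guess is $1/2$, and each result is the next guess.
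2. *Tracking.* For each $s$ and $j$, start from the result at level $j$. Apply $S$ from neighbour to neighbour through $\mathcal I_j$, to the left and to the right, again using each result as the next guess. This gives a piecewise polynomial $\phi_{s,j}$ on $[0,1]$.
3. *Vote.* Let $\overline\phi_j$ be the pointwise median of the functions $\phi_{s,i}$ with $s\in\mathcal I_J$ and $j\le i\le J$. Take the largest $j\le J$ such that $\|\overline\phi_j-\overline\phi_i\|_\infty\le2ah_i$ for all $j_0\le i\le j$. The estimator $\phi_n$ is this $\overline\phi_j$, truncated to $[0,1]$.

## 3 Convergence results

Put $r_n=(\log n/n)^{\beta/(\beta+1+2/p)}$.

**Theorem 1** *Let $\beta\ge2$ and $2\le p\le\infty$. There is a constant $c=c(\beta,L,p)$ such that, under (A1)–(C3), for all $n\ge3$ and $t\ge2$,*

$$P\big(\|\phi_n-\phi\|_\infty>t\,r_n\big)\le c\Big(\sqrt\eta+\frac1{\log t}\Big).$$

In particular, $\|\phi_n-\phi\|_\infty=O_P(r_n)$ whenever $\eta=\eta_n\to0$, however slowly. The exponent cannot be improved.

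**Theorem 2** *Let $\beta\ge2$ and $2\le p\le\infty$. There is $c=c(\beta,L,p)>0$ with the following property. For every $\eta>0$, all sufficiently large $n$, every design with (B1) and every estimator $\widehat\phi$, some model with (A1)–(C3) satisfies*

$$P\big(\|\widehat\phi-\phi\|_\infty\ge c\,n^{-\beta/(\beta+1+2/p)}\big)\ge1/3 .$$

*For $p=\infty$ the threshold can be raised to $c\,r_n$.*

Below two derivatives, additional observations do not help.

**Theorem 3** *Let $1<\beta<2$, $2\le p<\infty$ and $0<\eta<1$. There is $\rho>0$, not depending on $n$, such that for every $n$ there is a field $\xi$ with the following properties.*

*(i) Its law is invariant under translations and rotations, $\|\xi(0)\|_p\le\eta$, and its restrictions to two sets at distance at least $\eta$ are independent.*

*(ii) For the observations $Z_i=\mathbb 1_A(X_i)+\xi(X_i)$, every design with (B1) and every estimator $\widehat\phi$, which may use the law of $\xi$,*

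$$\sup_{\phi\in\Sigma(\beta,L)}P\big(\|\widehat\phi-\phi\|_\infty>\rho\big)\ge1-\eta .$$

This field satisfies (C1)–(C3). Given any sequence $\rho_n\to0$, we can let $\eta_n\to0$ so slowly that eventually $\rho(\eta_n)\ge\rho_n$. Then, in the worst case, every estimator has an error above $\rho_n$ with probability tending to one.

Theorem 1 rests on three lemmas, in which $\beta\ge2$ and $j_0\le j\le J$. We write $\lesssim$ for inequalities up to a factor depending only on $\beta,L,p$. The first lemma shows that a thin window reacts to few directions. Let $\widehat w(\omega)=\int e^{i\omega^\top x}w(x)\,dx$.

**Lemma 1** *For $I\in\mathcal I_j$, $q\in\mathcal P_I$, every interval $I'\subset I$ and $r>0$,*

$$\int_0^{2\pi}|\widehat w_{I',q}(r\cos\theta,r\sin\theta)|^2\,d\theta\lesssim\frac{h_j}{\ell_j}\min\Big(h_jr,\frac1{h_jr}\Big).$$

To describe the effect of the field, let

$$G(u)=E\big[(1-V_1)\psi(u+\epsilon_1)+V_1\psi(W_1)\big].$$

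Let $\phi_I$ be the Taylor polynomial of $\phi$ of degree $d$ at $t_I$, so that $\|\phi-\phi_I\|_I\le h_j/4$. Rounding its coefficients gives $q_I\in\mathcal P_I$ with $\|q_I-\phi_I\|_I\le h_j/4$. The set

$$\mathcal Q_I=\{q\in\mathcal P_I:\|q-\phi\|_I\le2bh_j\}$$

is not random and has $\lesssim1$ elements, since all norms on the polynomials of degree at most $d$ are equivalent.

For $q\in\mathcal Q_I$, split $I$, up to endpoints, into at most $2d+1$ intervals $I'$. On each of them one of $q-\phi_I>2h_j$, $q-\phi_I<-2h_j$, $|q-\phi_I|\le2h_j$ is to hold throughout. Put

$$Y_I=\max_{q\in\mathcal Q_I}\sum_{I'}\sup_{|u|\le2L}\Big|\int w_{I',q}(x)\,G(u+\xi(x))\,dx\Big|,\qquad\tau=\frac1{32L^2}.$$

Call $I$ *bad* if $Y_I>\tau$, or if $|\xi|>T/4$ on more than half of the area of $\{w_{I,q_I}>0\}$. Let $N$ be the number of bad intervals of all levels together.

**Lemma 2** *We have $EN\lesssim1$. The expected length of the union of all bad intervals is $\lesssim\sqrt\eta+J\ell_J$.*

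**Lemma 3** *Outside an event of probability $\lesssim1/n$, the following holds for all $j$ and all $I\in\mathcal I_j$ which are not bad. If $\|g-\phi\|_I\le(b-1)h_j$, then $\|S(I,g)-\phi\|_I\le ah_j$.*

For Theorem 3 we use that one additional point is hard to find in a dense Poisson process.

**Lemma 4** *Let $\mu$ be a $\sigma$-finite measure and $Q$ a measure of mass at most one. Suppose that an event $\mathcal G$ and random elements $U,\pi$ satisfy*

$$P(\mathcal G,\ U\in du,\ \pi\in d\pi')\le D\,Q(du)\,\mu(d\pi').$$

*Let $\Pi$ be a Poisson process with intensity $\Lambda\mu$, independent of $(\mathcal G,U,\pi)$.*

*(i) For measurable $F$ with values in $[0,1]$,*

$$\big|E\,\mathbb 1_{\mathcal G}F(U,\Pi\cup\{\pi\})-E\,\mathbb 1_{\mathcal G}F(U,\Pi)\big|\le\sqrt{D/\Lambda}.$$

*(ii) For measurable $F\ge0$,*

$$E\,\mathbb 1_{\mathcal G}F(U,\pi,\Pi\cup\{\pi\})\le\frac D\Lambda\int E\sum_{\pi'\in\Pi}F(u,\pi',\Pi)\,Q(du).$$

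## 4 Comparisons and applications

Table 1 lists some of the minimax exponents. The last column coincides with the case of independent errors for $\beta\ge2$.

| | $p=2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|
| $1<\beta<2$ | $0$ | $0$ | not settled |
| $\beta=2$ | $1/2$ | $4/7$ | $2/3$ |
| $\beta=3$ | $3/5$ | $2/3$ | $3/4$ |

Table 1: Minimax exponents for the uniform error of the jump curve

The "salt and pepper" noise in the simulation of Garlipp and Müller (2004) satisfies (B2). With a design as in (B1), their test curve can therefore be estimated at the rate $(\log n/n)^{2/3}$, using only $\beta=2$. This remains true after adding any bounded isotropic texture with $\eta_n\to0$.

Next, let $\xi_0$ be a standardized isotropic Gaussian field whose covariance tends to zero at infinity. Put $\xi(x)=\xi_0(b_nx)$ with $b_n\to\infty$. For jointly Gaussian $U,U'$ and $f$ with Lipschitz constant $1$, we have $|\operatorname{Cov}(f(U),f(U'))|\le|\operatorname{Cov}(U,U')|$. Hence (C3) holds with $\eta_n\to0$, and for $\beta\ge2$ every exponent below $\beta/(\beta+1)$ is attained. This is so even for $b_n=\log\log n$, when the square is only a few correlation lengths wide.

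Some condition like (C3) is needed. Let $\xi$ consist of very wide stripes with values $0$ and $1$ in a uniformly random position and direction. With positive probability, one upward step of $\xi$ crosses the square almost horizontally. If $\phi$ is drawn from the same law as this step and $m=\mathbb 1_A$, the two lines cannot be told apart.

The results have the following limits. For finite $p$, the bounds in Theorems 1 and 2 differ by a logarithmic factor. The field in Theorem 3 depends on $n$, and bounded fields with $\beta<2$ are not covered. The estimator uses $\beta$, $L$ and $p$, and we do not treat the estimation of $C$. The exact pixel grid is excluded by (B1); on it, a horizontal line cannot be located more precisely than to order $n^{-1/2}$.

## Appendix: Proofs

Put $a=2(2L/\tau)^d+1$. Choose $j_0\ge1$ so that for all $j\ge j_0$,

$$2h_j\le1/L,\qquad h_j\le\ell_j,\qquad L_1^2\ell_j\le1/2,\qquad2L(L_1+3)\ell_j\le\tau.\tag{2}$$

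Then $q_I\in\mathcal P_I$. Indeed, the first two derivatives of $\phi_I$ are bounded by $3L$ on $I$, and rounding changes them by at most $d^2L$.

Suppose that $q$ has degree at most $d$ and $\|q-\phi\|_I\le ah_j$. Then $\|q-\phi_I\|_I\le(a+1)h_j$. By equivalence of norms and Taylor's formula, $|q-\phi|\le a'h_j$ on the neighbours of $I$, with $a'$ depending only on $a$ and $\beta$. Put

$$b=1+\max(a',\,2^\beta a,\,1/h_{j_0}).\tag{3}$$

The constant $c_0\ge1$ is chosen in the proof of Lemma 3.

We have $|\psi|\le2T$, $0\le\psi'\le1$, $|\psi''|\le1$, and $\psi'\ge1/2$ on $[-T,T]$. Hence $G$ and $G'$ are bounded and have Lipschitz constant $1$, and $0\le G'\le1$. By (B2),

$$G'(u)\ge\frac1{2L}\qquad\text{for }|u|\le T-L.\tag{4}$$

When the level is clear, we write $\ell,h$ for $\ell_j,h_j$.

**Proof of Lemma 1** With $\Gamma(t)=(t,q(t))^\top$,

$$\widehat w_{I',q}(\omega)=\widehat K(h\omega_2)\,\frac1\ell\int_{I'}e^{i\omega^\top\Gamma(t)}dt .$$

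Since $\int K=0$, we have $|\widehat K(h\omega_2)|\le2\min(1,hr)$ for $\|\omega\|=r$. The average of the squared modulus of the integral over this circle equals

$$\int_{I'}\int_{I'}J_0\big(r\|\Gamma(s)-\Gamma(t)\|\big)\,ds\,dt,\tag{5}$$

where $J_0$ is the Bessel function.

Fix $t$. For $s>t$ put $v(s)=\|\Gamma(s)-\Gamma(t)\|$ and $\sigma(s)=(q(s)-q(t))/(s-t)$. Then

$$v'=\frac{1+\sigma q'}{\sqrt{1+\sigma^2}},\qquad|\sigma|,|\sigma'|\le L_1,\qquad|\sigma-q'|\le L_1\ell .$$

By (2), $v'\ge1/2$, and moreover $|v''|\lesssim1$. The primitive of $J_0$ is bounded. Integration by parts therefore shows that the integral of $J_0(rv(s))$ over $\{s\in I':s>t\}$ has absolute value $\lesssim1/r$. The same holds for $s<t$.

Thus (5) is $\lesssim\ell/r$. The integral in the lemma is $\lesssim\min(1,h^2r^2)/(\ell r)$, which is the claim. ∎

**Proof of Lemma 2** For $w=w_{I',q}$ put $\nu(u)=\int w(x)G(u+\xi(x))\,dx$. By the Cauchy–Schwarz inequality,

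$$\sup_{|u|\le2L}\nu(u)^2\le2\nu(0)^2+8L\int_{-2L}^{2L}\nu'(u)^2du .$$

Since $\int w=0$, the expectation of the right side equals $\iint w(x)w(x')R(x-x')\,dx\,dx'$, where

$$R(x)=2\operatorname{Cov}\big(G(\xi(0)),G(\xi(x))\big)+8L\int_{-2L}^{2L}\operatorname{Cov}\big(G'(u+\xi(0)),G'(u+\xi(x))\big)du .$$

By (C1)–(C3), $R$ is radial and positive definite, $R(0)\le34L^2$, and $|R(x)|\lesssim\eta$ for $\|x\|\ge\eta$.

The function $R$ is also continuous. Indeed, for bounded measurable $f$, the quantity $E|f(\xi(x+v))-f(\xi(x))|^2$ does not depend on $x$. Its integral over the unit square tends to zero with $v$, because translation is continuous in $L^2$ for each path.

By Bochner's theorem, $R$ is the Fourier transform of a rotation invariant measure $F$ of mass at most $34L^2$. This measure is the same for all intervals and levels. Lemma 1 gives

$$EY_I^2\lesssim\frac{h_j}{\ell_j}\int\min\Big(h_j\|\omega\|,\frac1{h_j\|\omega\|}\Big)F(d\omega).$$

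There are $1/\ell_j$ intervals of level $j$, and $h_j/\ell_j^2\le4L$ because $\beta\ge2$. The sum of the integrands over $j$ is bounded uniformly in $\omega$. Hence

$$\sum_j\sum_{I\in\mathcal I_j}P(Y_I>\tau)\lesssim1.\tag{6}$$

By (C2), $P(|\xi(x)|>T/4)\le\ell_J$. So the second cause of badness has probability at most $2\ell_J$ for each interval. There are at most $2/\ell_J$ intervals, and $EN\lesssim1$ follows.

The set $\{|x_1-x_1'|<\eta\}$ has mass $\lesssim\eta/\ell_j$ under $|w(x)w(x')|\,dx\,dx'$. Therefore also $P(Y_I>\tau)\lesssim\eta/\ell_j$. Together with (6), this bounds the expected length of the union by a multiple of

$$\sum_j\min(\ell_j,\eta/\ell_j)+J\ell_J\lesssim\sqrt\eta+J\ell_J .\qquad∎$$

**Proof of Lemma 3** By (B1), $E[M(I,q)\mid\xi]=\int w_{I,q}\,G(m+\xi)$. Given $\xi$, the summands of $M(I,q)$ are independent and bounded by $4T/(n\ell h)$. The sum of their variances is at most $16T^2/(n\ell h)$. Moreover, $n\ell h/T^2\ge c_0\log n/(4L)$.

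Choose $c_0$ so large that Bernstein's inequality bounds the probability of a deviation above $\tau$ by $2n^{-2}$. There are $\lesssim n$ pairs $(I,q)$ with $q\in\mathcal Q_I$. Outside an event of probability $\lesssim1/n$, all their deviations are thus at most $\tau$.

Now let $I$ not be bad and $\|g-\phi\|_I\le(b-1)h$. Then $q_I$ takes part in the maximization, and all its competitors lie in $\mathcal Q_I$. For $q\in\mathcal Q_I$ put

$$u_-=\widetilde m(t_I,q(t_I)),\qquad u_+=u_-+C(t_I),\qquad H=G(u_++\xi)-G(u_-+\xi).$$

Replace $m$ by $u_+$ on $A$ and by $u_-$ elsewhere. By (A1) and (2), this changes the conditional mean of $M(I,q)$ by at most $\tau$. We have $0\le H\le L$. By (4), $H\ge1/(2L^2)=16\tau$ wherever $|\xi|\le T/4$.

Since $\|q_I-\phi\|_I\le h/2$, the positive part of $w_{I,q_I}$ lies above the curve and the negative part below it. Hence

$$M(I,q_I)\ge-3\tau+\int w_{I,q_I}^+H\ge5\tau .$$

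For general $q\in\mathcal Q_I$, let $E_q=\{t\in I:|q(t)-\phi_I(t)|\le2h\}$. Over an interval $I'$ outside $E_q$, the whole window lies on one side of the curve. Its contribution is then bounded by the corresponding term of $Y_I$. An interval $I'\subset E_q$ contributes at most that term plus $L|I'|/\ell$. Thus

$$M(I,q)\le3\tau+L|E_q|/\ell .$$

The maximizer therefore has $|E_q|\ge2\tau\ell/L$.

Remez's inequality (see Borwein and Erdélyi, 1995) gives $\|P\|_I\le(4|I|/|E|)^d\sup_E|P|$ for polynomials of degree at most $d$ and sets $E\subset I$ of positive measure. Hence $\|q-\phi_I\|_I\le2h(2L/\tau)^d$, and so $\|q-\phi\|_I\le ah$. ∎

**Proof of Theorem 1** The error is at most $1$, so we may assume $t\le1/r_n$. If $J<j_0$, this forces $t\lesssim1$, and the claim is trivial.

Otherwise, suppose that the conclusion of Lemma 3 holds and that the bad intervals cover a length of at most $1/4$. By Lemmas 2 and 3, this fails with probability

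$$\lesssim\sqrt\eta+J\ell_J+1/n\lesssim\sqrt\eta+1/\log t .$$

By (3), the initial guess satisfies the hypothesis of Lemma 3. So does any result with error at most $ah_j$, when it is used on a neighbour or on a half of its interval. By induction,

$$\|\phi_{s,i}-\phi\|_\infty\le ah_i$$

whenever $s$ lies in no bad interval and level $i$ contains no bad interval.

Put $j^*=J-4N$. For $j_0\le j\le j^*$, more than half of the functions entering $\overline\phi_j$ are of this kind. Hence $\|\overline\phi_j-\phi\|_\infty\le ah_j$.

If $j^*\ge j_0$, the level $j^*$ passes the test in the last step of the estimator. The chosen level is then at least $j^*$, and $\|\phi_n-\phi\|_\infty\le3ah_{j^*}$. If $j^*<j_0$, the error is at most $1\le h_{j^*}/h_{j_0}$. In both cases,

$$\|\phi_n-\phi\|_\infty\lesssim16^{\beta N}h_J\lesssim16^{\beta N}r_n .$$

Markov's inequality for $N$ completes the proof. ∎

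**Proof of Theorem 2** Take $m=\mathbb 1_A$ and no outliers. Let $g$ be smooth and supported in $(0,1)$, with $0\le g\le1=g(1/2)$. For an integer $1/\ell$, $\sigma\in\{0,1\}^{1/\ell}$ and small $c_1>0$, the curves

$$\phi_\sigma(t)=\tfrac12+c_1\ell^\beta\sum_{i=0}^{1/\ell-1}\sigma_i\,g(t/\ell-i)$$

lie in $\Sigma(\beta,L)$. By (B1), the expected number of design points under one bump is at most $c_1n\ell^{\beta+1}$.

For $p=\infty$ we use the classical argument. Let $\xi=0$, let the errors be standard normal, and put $1/\ell=\lceil(n/\log n)^{1/(\beta+1)}\rceil$. The $1/\ell$ curves with a single bump give mutual Kullback–Leibler divergences of at most $c_1\log n$. For small $c_1$, Fano's inequality yields the claim.

For $p<\infty$, let $\epsilon_i=0$ and $1/\ell=\lceil n^{1/(\beta+1+2/p)}\rceil$. Place discs of radius $2\ell$ at the points of a Poisson process of intensity $3/\ell$. On each disc take an independent centred Gaussian field with covariance $c_2\ell^{-2/p}e^{-\|x-x'\|/\varepsilon}$, and let $\xi$ be the sum of these fields.

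The field $\xi$ is isotropic and has range of dependence $4\ell$. The number of discs covering a point is Poisson with mean $12\pi\ell$. Hence $E|\xi(0)|^p\lesssim c_2^{p/2}$, and (C2) holds for small $c_2$.

Let the $\sigma_i$ be independent fair coins. With probability $1-e^{-3\pi/4}>0.9$, some centre lies within $\ell/2$ of one of the points $((i+\frac12)\ell,\frac12)$. Its disc covers the $i$-th bump. Reveal the centres, the fields of all other discs, and all other coordinates of $\sigma$.

For fixed $n$ and $\varepsilon\to0$, the values of the remaining field at the design points in the disc converge in total variation to independent normal variables. In the limit, the divergence between $\sigma_i=0$ and $\sigma_i=1$ is at most

$$\frac{c_1n\ell^{\beta+1+2/p}}{2c_2}\le\frac{c_1}{2c_2}.$$

For small $c_1$ and $\varepsilon$, every test for $\sigma_i$ therefore errs with conditional probability at least $0.4$. So the error of $\widehat\phi$ is at least $c_1\ell^\beta/2$ with probability at least $1/3$. ∎

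**Proof of Lemma 4** Let $f\le D$ be the density of the law of $(U,\pi)$ on $\mathcal G$ with respect to $Q\otimes\mu$. Mecke's formula (see Last and Penrose, 2017) states that

$$E\sum_{\pi'\in\Pi}F(\pi',\Pi)=\Lambda\int EF(\pi',\Pi\cup\{\pi'\})\,\mu(d\pi')$$

for measurable $F\ge0$. It gives

$$E\,\mathbb 1_{\mathcal G}F(U,\pi,\Pi\cup\{\pi\})=\frac1\Lambda\int E\sum_{\pi'\in\Pi}f(u,\pi')F(u,\pi',\Pi)\,Q(du),$$

which implies (ii). By the same identity, the difference in (i) is at most

$$\int E\Big|\frac1\Lambda\sum_{\pi'\in\Pi}f(u,\pi')-\int f(u,\cdot)\,d\mu\Big|\,Q(du)\le\Big(\frac1\Lambda\iint f^2\,d\mu\,dQ\Big)^{1/2}\le\sqrt{D/\Lambda}.\qquad∎$$

**Proof of Theorem 3** Fix $\gamma$ with $\max(\beta,3/2)<\gamma<2$, depending only on $\beta$. Put

$$s_j=2^{-j^2},\qquad\delta_j=s_j^\gamma,\qquad\alpha_{j+1}=8^js_j^{\gamma-1}.$$

We write $2^{O(j)}$ for a quantity bounded by $2^{cj}$ with $c$ depending only on $\gamma$. For example, $s_j/s_{j+2}=2^{O(j)}$ and $\alpha_j=2^{O(j)}s_j^{\gamma-1}$.

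We choose large integers $i_0<i_1<k$ in this order. Only $k$ depends on $n$, and all estimates are uniform in $k$.

*Step 1: A random curve.* The curve starts at $(0,1/2)$, heads to the right, and moves at unit speed. While it is *free*, it moves straight on, and for each $j\in\{i_1,\dots,k+1\}$ it starts a *bend of level $j$* at rate $3^{-j}/s_j$.

In coordinates attached to the current position and direction, a bend is the graph over $[0,u]$ of a cubic polynomial. This polynomial has value and slope $0$ at $0$, and value $v$ and slope $\tan\chi$ at $u$. The triple $(u,v,\chi)$ is drawn independently and uniformly from

$$[s_j,2s_j]\times[-s_j^\gamma,s_j^\gamma]\times[-s_j^{\gamma-1},s_j^{\gamma-1}].\tag{7}$$

After a bend the curve is free again. A bend of level $j$ has length between $s_j$ and $3s_j$ and curvature $\lesssim s_j^{\gamma-2}$. The rule of motion commutes with translations and rotations.

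Let $\vartheta(t)$ be the direction at time $t$. Given the bends up to reflection, their turning angles have independent symmetric signs. In a time interval of length $z$, the squared angles of the complete bends sum to at most $z\min(z,s_{i_1})^{2\gamma-3}$. At most two bends are incomplete, and they turn by $\lesssim\min(z,s_{i_1})^{\gamma-1}$. By Hoeffding's inequality, the increment of $\vartheta$ has sub-Gaussian norm

$$\lesssim z^{1/2}\min(z,s_{i_1})^{\gamma-3/2}\le s_{i_1}^{\gamma-\gamma'}z^{\gamma'-1}\qquad(3/2\le\gamma'\le\gamma).$$

Dudley's chaining bound (see Vershynin, 2018) gives, for $t,t'\in[0,2]$ and $0<z\le2$,

$$E\sup_{|t-t'|\le z}|\vartheta(t)-\vartheta(t')|\lesssim s_{i_1}^{\gamma-\gamma'}z^{\gamma'-1}\sqrt{\log(4/z)}.\tag{8}$$

For a small $\kappa>0$, which will depend on $i_0$ and $\eta$, consider the events

**(G1)** for all $j\ge i_0$, $\vartheta$ oscillates by at most $2^js_j^{\gamma-1}$ on subintervals of $[0,2]$ of length $2s_j$;

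**(G2)** on $[0,2]$, the supremum of $|\vartheta|$ and its Hölder seminorm of order $\beta-1$ are at most $\kappa$.

By (8) with $\gamma'=\gamma$, (G1) fails with probability $\lesssim\sum_{j\ge i_0}j2^{-j}$. Now take $\max(\beta,3/2)<\gamma'<\gamma$, divide (8) by $z^{\beta-1}$, and sum over dyadic $z$. This shows that the probability of (G2) tends to one as $i_1\to\infty$. On (G2), the part of the curve over $[0,1]$ is the graph of some $\phi\in\Sigma(\beta,L)$.

*Step 2: Patches and cells.* The noise will be a sum of *patches*. In its own coordinates $(x,y)$, a patch occupies $[0,s_{i_0}]\times[-\eta/4,\eta/4]$, where $s_{i_0}\le\eta/32$.

A *cell of level $j$* is a closed interval of length $s_j$ on the $x$-axis together with a *label*, which is an interval of angles of length $\alpha_j$. The only cell of level $i_0$ is $[0,s_{i_0}]$, with label $[-\alpha_{i_0}/2,\alpha_{i_0}/2]$.

For each $i_0\le j<k$, partition the angles by a grid of mesh $\alpha_{j+1}$ with an independent uniform offset. For every grid interval meeting its label, a cell of level $j$ receives a pair of children of level $j+1$ carrying that interval as their label. The left child lies in the second sixth of the cell, and the right child in its last third. All children are disjoint.

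There is room for this when $i_0$ is large. The number of children is at most

$$2(\alpha_j/\alpha_{j+1}+2)\le(s_j/s_{j+1})^{\gamma-1},$$

so they fill at most the fraction $(s_{j+1}/s_j)^{2-\gamma}$ of the cell. This is where $\gamma<2$ is needed. It follows that

$$\text{the cells of level }j\text{ have total length at most }s_j^{2-\gamma}.\tag{9}$$

For large $i_0$, all labels lie in $[-1/10,1/10]$.

Independent copies of the patch are placed according to a Poisson process on the group of plane motions. Its intensity is $\lambda$ times Haar measure, and everything is independent of the curve. Call a copy *suitable* if its origin lies in $[\frac14,\frac34]\times[\frac12-\frac\eta{16},\frac12+\frac\eta{16}]$ and it is rotated by at most $\alpha_{i_0}/4$. Choose $\lambda=\lambda(i_0,\eta)$ so that a suitable copy exists with probability at least $1-\eta/10$.

We condition on the placements, fix one suitable copy, and use its coordinates. For small $\kappa$, on (G2), the curve passes over $[0,s_{i_0}]$ as a graph $y=g(x)$. It satisfies $|g|\le\eta/8$, and its direction stays in the label of the top cell.

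*Step 3: The good event.* The top cell is *selected*. When the curve first reaches the left end of a selected cell, the pair of children whose label contains its current direction is selected, if such a pair exists. At most $2^j$ cells of level $j$ are selected. Consider the events

**(G3)** over each selected cell of level $j<k$, the direction stays within one interval of the grid of mesh $\alpha_{j+1}$;

**(G4)** for each selected cell of level $j$ with $i_1<j\le k$, the curve is free at both ends of the middle third and completes a bend of level $j+1$ between them.

On (G2) and (G3), every selected cell of level below $k$ has a selected pair. Moreover, the direction stays in the label over every selected cell.

The selected cells of level $j$ do not depend on the offset of the next grid. On (G1) and (G2), the direction varies over such a cell by at most $4^{-j}\alpha_{j+1}$. Hence the probability that (G1) and (G2) hold but (G3) fails is at most $\sum_{j\ge i_0}2^{-j}$.

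For (G4), note that on (G2) a horizontal distance $z$ is covered within time $2z$. We exclude three events.

- A bend of level $i$ meets a selected cell of level $i$. It must then start in the cell or within $3s_i$ to its left. This zone lies in the parent and is known when the curve enters the parent. So the probability is at most $8\cdot3^{-i}$ per cell.
- A bend of level $i>j$ covers an end of the middle third of a selected cell of level $j$. In the same way, this has probability $\lesssim\sum_{i>j}3^{-i}\lesssim3^{-j}$ per cell.
- During the first $s_j/12$ units of free time after entering the middle third, no bend of level $j+1$ starts, or the bends of levels above $j$ have total length more than $s_j/12$. The first possibility has probability $\exp(-(4/3)^j/18)$. By Markov's inequality, the second has probability at most $2\cdot3^{-j}$.

If none of these occurs, (G4) holds. Indeed, the first exclusion, applied to a cell and its ancestors, keeps all bends of levels at most $j$ away from a selected cell of level $j$. The sum of the bounds over all selected cells tends to zero as $i_1\to\infty$.

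Let $\mathcal G$ be the intersection of (G1)–(G4). For large $i_0$ and then large $i_1$, we have $P(\mathcal G)\ge1-\eta/10$. From now on we also condition on the offsets and work on $\mathcal G$.

*Step 4: Cutting the image into pieces.* Let $\Delta_*$ be the leftmost selected cell of level $i_1$. Call $\Delta_*$ and its selected descendants *active*. They form a complete binary tree. For $x\in\Delta_*$, let $j(x)$ be the largest level of an active cell containing $x$.

Fix a smooth nondecreasing function $\Theta$ which is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put

$$\Theta_j(x,y)=\Theta\Big(\frac{y-g(x)}{\delta_j}\Big)\quad(j\ge i_1),\qquad\Theta_{i_1-1}(x,y)=\Theta\Big(\frac{y-g_0(x)}{\delta_{i_1}}\Big),$$

where $g_0$ is the tangent of $g$ at the left end of $\Delta_*$. For an active cell $\Delta$ of level $j$, define its *smooth part*

$$S_\Delta=\mathbb 1_\Delta(x)\,(\Theta_j-\Theta_{j-1}).$$

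Removing the active cells of level $k$ from $\Delta_*$ leaves two outer intervals and the intervals between consecutive removed cells. The latter correspond to the active cells $\Delta$ of levels below $k$. Namely, the interval $E_\Delta$ lies between the last level-$k$ descendant of the left active child and the first one of the right active child. Define the *sharp part*

$$R_\Delta=\mathbb 1_{E_\Delta}(x)\,\big(\mathbb 1\{y>g(x)\}-\Theta_{j(x)}\big).$$

Telescoping gives

$$\mathbb 1_A=f_0+\sum_\Delta S_\Delta+\sum_\Delta R_\Delta+f_1.\tag{10}$$

Here $f_1$ equals $\mathbb 1\{y>g\}-\Theta_k$ over the active cells of level $k$ and vanishes elsewhere. Its support has area at most $2^{k+1}s_k\delta_k$. The term $f_0$ consists of $\mathbb 1_A$ outside the strip over $\Delta_*$, of $\Theta_{i_1-1}$ in this strip, and of $\mathbb 1\{y>g\}-\Theta_{j(x)}$ over the two outer intervals. All smooth and sharp parts vanish for $|y|>\eta/4$.

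Let $\Delta$ be active of level $j<k$, with active children $\Delta^-$ and $\Delta^+$. Denote their middle thirds by $[e_1,e_2]$ and $[e_3,e_4]$. Let $\pi_\Delta$ consist of this pair of children and the restriction of $g$ to $[e_2,e_3]$. Let $U_\Delta$ consist of the curve before $x=e_1$ and the curve after $x=e_4$. We claim:

**(a)** $R_\Delta=R(\pi_\Delta)$, where the map $R$ depends only on the cells. It is defined for every pair and every $C^1$ function $\pi$ on $[e_2,e_3]$, and

$$|R(\pi)(x,y)|\le\mathbb 1\{e_2\le x\le e_3,\ |y-\pi(x)|\le\delta_j\}.$$

**(b)** $f_0$ and all $R_{\Delta'}$ with $\Delta'\ne\Delta$ of level at most $j$ are functions of $U_\Delta$.

By (G3), the selected pair of a cell can be read from the direction at *either* end of the cell. So start at $\Delta^-$ and pass repeatedly to the right child whose label contains the direction at the right end of the current cell. Likewise, start at $\Delta^+$ and pass to left children, using left ends.

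These two chains determine $E_\Delta$ and $j(\cdot)$ on $E_\Delta$. They use the curve only over the closure of $E_\Delta$, which lies in $[e_2,e_3]$. This recipe defines $R$; if a required child does not exist, put $R(\pi)=0$. This proves (a).

For (b), no cell of level at most $j$ has an end in $(e_1,e_4)$. So $U_\Delta$ determines all selected cells up to level $j+1$. The closures of the intervals $E_{\Delta'}$ and of the two outer intervals do not meet $(e_1,e_4)$. The same recipe therefore recovers the functions in (b) from $U_\Delta$.

*Step 5: The conditional law of a piece.* Call $(y,\theta)$, the height and the direction, the *state* of the curve at a vertical line.

Let the curve start free at one vertical line. Consider the event that it completes a bend of level $j+2$ and afterwards reaches a second given vertical line while free, all within time $s_{j+1}$. We claim that on this event the state at the second line has a Lebesgue density of at most

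$$\overline p_j=\frac{s_{j+1}}{4s_{j+2}^{2\gamma}}=2^{O(j)}s_j^{1-2\gamma}.\tag{11}$$

To see this, condition on the path before the first such bend. By (7), position and direction at the end of the bend have a density of at most $1/(4s_{j+2}^{2\gamma})$ with respect to Haar measure $dx\,dy\,d\theta$. The shape of the continuation is independent of them, so we fix it as well.

Haar measure on plane motions is invariant on both sides. Thus the motions which make a given segment of length $l$ meet the second line in a state from a set $B$ have measure

$$l\int_B|\cos\theta|\,dy\,d\theta\le l\,|B| .$$

Summing over the straight segments in the first $s_{j+1}$ time units of the continuation proves (11).

Next consider any cell of level $j$, $i_1\le j<k$, and any of its pairs of children. Start the random curve free at $(e_2,y)$ in direction $\theta$. Take the law of its path up to $x=e_3$, restricted to paths whose direction stays in the label of the cell. Integrate this over $y\in\mathbb R$ and over $\theta$ in the label.

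Let $\mu_j$ be the sum of these measures over all such cells and pairs. Since the rule of motion commutes with translations and rotations, $\mu_j$ does not depend on the placement of the patch. It is invariant under vertical translations.

Now fix a position at level $j$ in the binary tree, and let $\Delta$ be the active cell at this position. The time at which the curve reaches $e_1$ is a stopping time, and $\Delta$ and its selected pair are known by then. On $\mathcal G$, the state at $e_4$ lies in a rectangle determined by this past, because the direction stays in the label of $\Delta$. The rectangle has area

$$4\alpha_j^2s_j=2^{O(j)}s_j^{2\gamma-1}.$$

Define $Q$ by running the curve up to $e_1$, drawing a state uniformly from this rectangle, and continuing free from $e_4$. By (G4), we may apply the strong Markov property at $e_1,\dots,e_4$ and use (11) on both middle thirds. This yields

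$$P(\mathcal G,\ U_\Delta\in du,\ \pi_\Delta\in d\pi)\le D_j\,Q(du)\,\mu_j(d\pi),\qquad D_j=4\alpha_j^2s_j\overline p_j^{\,2}=2^{O(j)}s_j^{1-2\gamma}.\tag{12}$$

*Step 6: The noise.* For a cell $\Delta$ of level $j\ge i_1$, let $x_\Delta$ be its left end and $\sigma_\Delta$ the tangent of the central angle of its label. Use the coordinates

$$u=\frac{x-x_\Delta}{s_j}\in[0,1],\qquad v=\frac{y-\sigma_\Delta(x-x_\Delta)}{\delta_j}\in\mathbb R .$$

Let $\zeta_\Delta$ be a centred Gaussian field on this strip with covariance $e^{-|u-u'|-|v-v'|}$, extended by zero. Its Cameron–Martin space is the tensor product of two first order Sobolev spaces. Its squared norm is therefore equivalent to

$$\int\big(f^2+(\partial_uf)^2+(\partial_vf)^2+(\partial_u\partial_vf)^2\big)\,du\,dv .$$

Over an active cell, the curve has slope at most $2\alpha_js_j/\delta_j=2^{O(j)}$ in these coordinates. Also $\delta_{j-1}/\delta_j=2^{O(j)}$. Hence $S_\Delta$, the three derivatives above, and the area of its support are all $2^{O(j)}$. Its Cameron–Martin norm is thus at most $2^{c_1j}$, with $c_1$ depending only on $\gamma$.

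Let $\Pi_j$ be a Poisson process with intensity $16^jD_j\mu_j$. Given the cells, all $\Pi_j$ and $\zeta_\Delta$ are independent. The value of a patch is

$$\Xi=\mathbb 1\{|y|\le\eta/4\}\Big(\sum_{j=i_1}^k\ \sum_{\Delta\text{ of level }j}4^j2^{c_1j}\zeta_\Delta+\sum_{j=i_1}^{k-1}\sum_{\pi\in\Pi_j}R(\pi)\Big).$$

The first inner sum runs over *all* cells of level $j$, so $\Xi$ does not involve the true curve. Let $\xi$ be the sum of all placed patches. Its law is invariant under plane motions. Patches have diameter below $\eta$, which gives the independence in (i).

We turn to the moments. At a point over a cell of level $j$, the sum over $\Pi_j$ is bounded in absolute value by a Poisson variable. By (a) and vertical invariance, each of the $2^{O(j)}$ pairs of this cell contributes at most $16^jD_j\cdot2\delta_j\alpha_j$ to its mean. By (12), the mean is

$$2^{O(j)}s_j^{1-2\gamma}\,s_j^\gamma\,s_j^{\gamma-1}=2^{O(j)} .$$

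The Gaussian term has standard deviation $2^{O(j)}$. By (9) and Minkowski's inequality, for every integer $r\ge1$,

$$\Big(E\int|\Xi|^r\Big)^{1/r}\le c(r)\sum_{j\ge i_1}2^{O(j)}\,2^{-(2-\gamma)j^2/r}\longrightarrow0\qquad(i_1\to\infty).$$

The sum of the absolute values of all patches at the origin has cumulants $2\pi\lambda\,E\int|\Xi|^r$. Since $\lambda$ does not depend on $i_1$, all its moments tend to zero. So $\|\xi(0)\|_p\le\eta$ for large $i_1$, and (i) is proved.

*Step 7: The curve cannot be found.* Let $x_*$ be the midpoint of $\Delta_*$ and $y_*=g(x_*)$. We reveal $x_*$ to the statistician.

An estimator of $\phi$ with error at most $\rho$ then yields an estimate of $y_*$ with error at most $6\rho$. Indeed, from a countable dense set of curves satisfying (G2), take the first within distance $2\rho$ of the estimator, and read off its height at $x_*$. So it suffices to bound

$$P\big(\mathcal G,\ |\widehat y-y_*|\le6\rho\big)\tag{13}$$

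for an arbitrary estimate $\widehat y$. We delete the terms of (10) from the image one after another and record how much (13) can change.

First delete $f_1$. By (B1), this costs at most $n2^{k+1}s_k\delta_k$, which is below $\eta/10$ for large $k$.

Next delete the smooth parts. Given the curve, $S_\Delta$ is a fixed shift of the independent Gaussian field $4^j2^{c_1j}\zeta_\Delta$. By the Cameron–Martin formula and Pinsker's inequality, deleting it costs at most $4^{-j}$.

Then delete the sharp parts $R_\Delta$ with $\Delta\ne\Delta_*$, in order of decreasing level. When the turn of $\Delta$ comes, all other remaining terms of (10) are functions of $U_\Delta$ by (b). So is $(x_*,y_*)$, because $x_*\in E_{\Delta_*}$. By (a), the presence of $R_\Delta$ amounts to replacing $\Pi_j$ by $\Pi_j\cup\{\pi_\Delta\}$. The design and the rest of the noise are independent of the curve and of $\Pi_j$. Hence (12) and Lemma 4(i) bound the cost by $4^{-j}$.

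There are at most $2^j$ active cells of level $j$. The deleted smooth and sharp parts therefore cost at most $4\cdot2^{-i_1}$ in total.

Only $f_0+R_{\Delta_*}$ and the noise remain. Apart from independent randomness, $\widehat y$ is now a function of $U_{\Delta_*}$ and $\Pi_{i_1}\cup\{\pi_{\Delta_*}\}$. For $\pi\in\Pi_{i_1}$, let $y(\pi)$ be its value at the midpoint of its cell. By (12) and Lemma 4(ii), the remaining probability is at most

$$16^{-i_1}\,E\max_{z\in\mathbb R}\#\{\pi\in\Pi_{i_1}:|y(\pi)|\le1,\ |y(\pi)-z|\le6\rho\}.$$

By vertical invariance, the points $y(\pi)$ form a homogeneous Poisson process on the line. Its intensity is at most $16^{i_1}D_{i_1}/s_{i_1+1}$, whatever $k$ and the offsets are. By dominated convergence, there is $\rho>0$, *not depending on $k$ or $n$*, for which the last expectation is at most $2$.

Collecting the bounds and removing the conditioning, we obtain

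$$P\big(\text{(G2)},\ \|\widehat\phi-\phi\|_\infty\le\rho\big)\le\frac{3\eta}{10}+4\cdot2^{-i_1}+2\cdot16^{-i_1}\le\frac\eta2$$

for large $i_1$. The event (G2) has probability at least $1/2$ and depends only on the curve, which is independent of the noise and the design. Hence some fixed $\phi\in\Sigma(\beta,L)$ satisfies $P(\|\widehat\phi-\phi\|_\infty\le\rho)\le\eta$. This proves (ii). ∎
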